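\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}

\title{Online Change Point Detection for Linear Dynamical Systems with Finite Memory:
Nearly Tight Bounds on the Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online change point detector must notice quickly that a system has changed, using only
what it has remembered of the past. For a linear system with $n$ states and unknown dynamics,
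the detector of Xin, Chiu and Sundaram finds a change of spectral norm $\Delta$ in about
$n/\Delta^2$ steps, but it stores at least $n^2$ numbers. We determine how far this storage
can be reduced. For uniformly exponentially stable systems with at most $n$ inputs, the best
delay achievable with $M$ bits of memory is $\Delta^{-2}(n+n^2/\sqrt M)$, up to logarithmic
factors. The lower bound holds for every detector, including nonlinear and randomized ones. It
needs only a single rank-one change of a nilpotent system at a known time, and $\Delta$ may be
a constant. Thus optimal delay requires $\Omega(n^2/\log n)$ bits, although the change is
described by $O(n)$ numbers. A detector based on random projections attains the trade-off. We
also show that the cost is caused by the unknown pre-change dynamics: when they are given,
nearly linear memory suffices for nearly optimal delay.
\end{abstract}

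\section{Introduction}

Change point detection (CPD) asks when the mechanism that generates a time series is altered.
Fault monitoring and the supervision of control systems are typical applications \cite{BN}. An
offline method can revisit the whole record. An online method receives each sample once, and
whatever it needs from the past must be held in its memory.

The relation between false alarms and detection delay has been studied for known pre-change
distributions \cite{Lai}, for autoregressive models \cite{SZ}, and for independent data with
unknown parameters \cite{YPWR,Moen}. Xin, Chiu and Sundaram \cite{XCS} gave finite sample
guarantees for linear dynamical systems with several change points, where the dynamics are
unknown both before and after each change. Their detector fits a model to each of two adjacent
windows and compares the fits in spectral norm. With $n$ states and at most $n$ inputs, it
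detects a change of size $\Delta$ within $n/\Delta^2$ steps, up to logarithmic factors. It
keeps both windows, and even the two fitted models take more than $n^2$ numbers. Work on
efficient online CPD controls how storage grows with the length of the record \cite{Moen}, but
the growth with the dimension is a separate question.

There is reason to hope for much less than $n^2$. A change in spectral norm is witnessed by one
pair of vectors, and the leading singular vectors of a matrix can be found from a stream with
linear memory \cite{MCJ}. Moreover, a detector has to output one bit and not a model. Memory
lower bounds for planted structures \cite{DS,DH,GHPS} concern a known background distribution.
In our problem a known background does allow nearly linear memory (Theorem~\ref{thm:known}), so
a quadratic lower bound has to use the unknown dynamics.

The closest earlier result is that of Li and Woodruff \cite{LW}. Improving a bound of Regev,
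they proved that a \emph{linear sketch} needs dimension $\Omega(n^2/\alpha^4)$ to approximate
the spectral norm within a factor $\alpha$, which matches the bilinear sketch of Andoni and
Nguyen \cite{AN}. We borrow their Gaussian rank-one perturbation. Their bound has been extended
to integer sketches \cite{GLWYZ}, and recent reductions convert sketching bounds for matrix
norms into bounds on the bits used by turnstile streaming algorithms \cite{Yang}. These results
constrain a summary that is linear, or one that is correct on long adversarial sequences of
additive updates. A detector need not be either, since it may compress the pre-change system in
any way and then meets just one other system. A square-root relation between samples and
communication was found in \cite{AMN} for testing the closeness of two discrete distributions,
where the difference is not restricted to have low rank.

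Our contributions are the following.
\begin{itemize}
\item We prove that a detector with $M\ge\log n$ bits of memory and guarantees of the kind
given in \cite{XCS} has delay $\Omega(n^2/(\Delta^2\sqrt{M\log n}))$
(Theorem~\ref{thm:lower}). This holds for all $\Delta$ up to a constant, and for changes of
rank one. Hence the memory of the detector in \cite{XCS} cannot be reduced to $n^{2-\kappa}$
bits, for any fixed $\kappa>0$, without a polynomial loss in delay.
\item We give a detector that matches the lower bound up to logarithmic factors at every memory
size from logarithmic upwards, for uniformly exponentially stable systems with several change
points (Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}).
\item We show that if the pre-change system is given, then delay $\Delta^{-2}(n+n^2/M)$ is
achievable up to logarithmic factors (Theorem~\ref{thm:known}). In this sense, not knowing the
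dynamics at least squares the memory needed for a given delay.
\end{itemize}

A table of the resulting exponents is given near the end of the paper.

\section{Mathematical Notation and Terminology}

A prime denotes transposition, without conjugation for complex matrices. We write $\|\cdot\|$
for the Euclidean norm of a vector and the spectral norm of a matrix. For real matrices and
tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|_F$ is the
associated norm. A vector or matrix is \emph{standard Gaussian} if its entries are independent
$\mathcal N(0,1)$ variables. For a smooth function $f$ of a $q\times q$ matrix, $\partial^jf$ is
the tensor of all its partial derivatives of order $j$. It has $2j$ indices, each ranging over
$\{1,\dots,q\}$. The symbol $\nabla$ is the $q\times q$ matrix of commuting operators
$\partial_{il}$, so that $(\nabla'\nabla)_{jl}=\sum_i\partial_{ij}\partial_{il}$. The letters
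$c,C,C_1,C_2,\dots$ denote positive constants that depend only on the parameters
$\sigma_w,\sigma_u,b_\Theta,\tau,\rho$ introduced below. The values of $c$ and $C$ may change
from line to line.

\section{Problem formulation and algorithm}

We use the model of \cite{XCS},
\begin{equation}\label{eq:system}
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad k\ge0,
\end{equation}
started at $x_0=0$. The inputs $u_k\sim\mathcal N(0,\sigma_u^2I_p)$ and the noise terms
$w_k\sim\mathcal N(0,\sigma_w^2I_n)$ are all independent, and
$\sigma_{min}=\min(\sigma_u,\sigma_w)>0$. The matrices $\Theta_k=[A_k\ \ B_k]$ are deterministic
and unknown. We assume $p\le n$, although the lower bound does not use this. A time $k\ge1$ is a
\emph{change point} if $\Theta_k\ne\Theta_{k-1}$, and its \emph{size} is
$\|\Theta_k-\Theta_{k-1}\|$.

\begin{definition}[Detector with $M$ Bits]
An $M$-bit detector has a memory $m_k\in\{0,1\}^M$, with $m_0=0$, and a random seed $\zeta$
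independent of the data. At step $k$ it receives $(x_{k+1},u_k)$. The next memory $m_{k+1}$ and
the decision whether to raise an alarm at step $k$ are arbitrary measurable functions of
$(k,m_k,x_{k+1},u_k,\zeta)$.
\end{definition}

Only the information carried from one step to the next is counted. Computation, the clock and
the seed are free. Following \cite{XCS}, for a given $N$ we call a change point
\emph{sufficiently separated} if it is at least $4N-1$ steps away from time $0$ and from every
other change point.

\begin{definition}[Reliable Detector]\label{def:reliable}
A detector is \emph{$(N,\Delta,\delta)$-reliable} on a family of sequences $\{\Theta_k\}$ if
the following statements hold for every sequence in the family.
\begin{itemize}
\item[(R1)] If $k\ge2N-1$ and $\Theta_{k-2N+1}=\dots=\Theta_k$, then the probability of an alarm
at step $k$ is at most $\delta$.
\item[(R2)] If $k^*$ is a sufficiently separated change point of size at least $\Delta$, then
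with probability at least $3/4$ there is an alarm at one of the steps $k^*,\dots,k^*+N-1$.
\end{itemize}
It is \emph{weakly} $(N,\Delta,\delta)$-reliable if (R1) holds at the times before the first
change point and (R2) holds for the first change point.
\end{definition}

Theorems 1 and 2 of \cite{XCS} are statements of the forms (R1) and (R2). The detection
probability guaranteed there is less than $1-(2N+1)\delta$, so it reaches $3/4$ only when
$\delta<1/(4N)$. We therefore take $\delta=1/(4N)$ as the false alarm level in the lower bound.

We now describe the detector that will match the lower bound. It compares second moments of a
random projection of
\[
y_k=[x_k'\ \ u_k'\ \ x_{k+1}']'\in\R^{2n+p}
\]
on two blocks of time. Projecting a matrix on both sides is the idea of \cite{AN}, and the
sparse sign matrices below are those of \cite{AMS,CCF}.

For $1\le\ell\le d$, split $\{1,\dots,d\}$ into $\ell$ fixed groups of size at most
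$\bar d=\lceil d/\ell\rceil$. Form an $\ell\times d$ matrix whose $i$th column has one nonzero
entry, in the row of the group of $i$, equal to $\pm(32\bar d)^{-1/2}$. The signs are uniform
and four-wise independent. An \emph{$(\ell,d)$-sketch} is the $32\ell\times d$ matrix obtained
by stacking $32$ independent copies. It can be generated from $O(\log d)$ random bits
\cite{AMS}.

Fix $1\le\ell\le n$ and a block length $T$. Block $i\ge0$ is $I_i=\{iT,\dots,(i+1)T-1\}$. Let
$\Phi=[\Phi_1\ \Phi_2]$ and $\Psi=[\Psi_1\ \Psi_2]$ be independent $(\ell,2n+p)$-sketches, where
$\Phi_1$ and $\Psi_1$ consist of the first $n$ columns. Let $\mathcal R$ round each entry of a
vector to the nearest point of $T^{-2}\mathbb Z\cap[-T,T]$. Define
\begin{equation}\label{eq:stat}
\begin{gathered}
v_k=\mathcal R\Big(\mathcal R(\Phi_1x_k)+\Phi_2\begin{bmatrix}u_k\\x_{k+1}\end{bmatrix}\Big),
\qquad
\tilde v_k=\mathcal R\Big(\mathcal R(\Psi_1x_k)+\Psi_2\begin{bmatrix}u_k\\x_{k+1}\end{bmatrix}\Big),\\
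\hat S_i=\frac1T\sum_{k\in I_i}v_k\tilde v_k',\qquad
\epsilon(\delta)=C_1\sqrt{\frac{\ell+\log(1/\delta)}{T}},
\end{gathered}
\end{equation}
where $C_1$ is the constant of Lemma~\ref{lem:blocks}. The vectors $v_k$ and $\tilde v_k$ are
finite precision versions of $\Phi y_k$ and $\Psi y_k$.

\begin{algorithm}[H]
\caption{Online Change Point Detection with Finite Memory}\label{alg}
\textbf{Input} Sketch size $\ell$, block length $T$, false alarm level $\delta$
\begin{algorithmic}[1]
\State Draw $\Phi$ and $\Psi$
\For{$k=0,1,2,\dots$}
\State Receive $(x_{k+1},u_k)$ and add $v_k\tilde v_k'/T$ to the sum for the current block $I_i$
\State Store $\mathcal R(\Phi_1x_{k+1})$ and $\mathcal R(\Psi_1x_{k+1})$ for the next step
\If{$k$ is the last step of $I_i$ and $i\ge2$}
\State Raise an alarm if $\|\hat S_i-\hat S_{i-2}\|>3\epsilon(\delta)$
\State Discard $\hat S_{i-2}$
\EndIf
\EndFor
\end{algorithmic}
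\end{algorithm}

\begin{remark}
Algorithm~\ref{alg} never stores a full state vector, so it can run with far fewer than $n$
bits. Its threshold does not depend on $\Delta$.
\end{remark}

\section{Finite Sample Analysis of Memory and Delay}

Section~\ref{sec:inter} contains the lemmas, and Section~\ref{sec:main} derives the bounds on
the delay from them. Standard Gaussian facts and two routine proofs are in the appendix. We work
with the following class of systems.

\begin{assumption}\label{as:stable}
There are known constants $b_\Theta>0$, $\tau\ge1$ and $\rho\in(0,1)$ such that
$\|\Theta_k\|\le b_\Theta$ and $\|A_{k+j-1}\cdots A_k\|\le\tau\rho^j$ for all $k\ge0$ and
$j\ge1$. The values $\sigma_w$ and $\sigma_u$ are also known.
\end{assumption}

Let $\mathcal C$ be the family of all such sequences. On $\mathcal C$ we have
$\|\E x_kx_k'\|\le C$, so the assumptions of \cite{XCS} hold. Let $N^*(M,\Delta)$ be the least
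$N$ for which some $M$-bit detector is $(N,\Delta,1/(4N))$-reliable on $\mathcal C$.

The lower bound uses a much smaller family. Put
\[
q=\lfloor n/2\rfloor,\qquad L=\lceil\log_2q\rceil+1,\qquad b_0=\min(1,b_\Theta,\tau\rho),
\]
and note that $L\le q$. For $Q\in\R^{q\times q}$ let
\[
A(Q)=\begin{bmatrix}0&Q\\0&0\end{bmatrix},
\]
with a zero row and column appended if $n$ is odd. Let $\mathcal C_0$ consist of the sequences
with $B_k=0$, $A_k=A(Q_k)$ and $\|Q_k\|\le b_0$ that have either no change point, or a single
change point at which the difference has rank one. Any product of two matrices $A(Q)$ vanishes,
so $\mathcal C_0\subset\mathcal C$.

\subsection{Intermediate results}\label{sec:inter}

The memory at the time of a change acts as a message from the past to the future. We first study
such messages on their own. Fix measurable maps
\[
\mathsf e:\R^{q\times q}\to\{0,1\}^M,\qquad
\mathsf d:\{0,1\}^M\times\R^{q\times q}\to\{0,1\},
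\]
called the encoder and the decoder, and fix $\eta>0$. Let $G_0,G_1,G_2\in\R^{q\times q}$ and
$g,h\in\R^q$ be independent and standard Gaussian. For $s\ge0$ define
\begin{equation}\label{eq:pair}
\begin{gathered}
X=G_0-\sqrt s\,gh'+\sqrt\eta\,G_1,\qquad Y=G_0+\sqrt s\,gh'+\sqrt\eta\,G_2,\\
F(s)=\E\,\mathsf d(\mathsf e(X),Y).
\end{gathered}
\end{equation}
We will show that $F(s)$ is close to $F(0)$, even in a range of $s$ where the rank-one term
dominates the spectral norm of $Y-X$. Averaging over $G_1$ and $G_2$ gives the functions
\[
f_m(V)=P\big(\mathsf e(V+\sqrt\eta\,G_1)=m\big),\qquad
\tilde f_m(V)=\E\,\mathsf d(m,V+\sqrt\eta\,G_2),
\]
which are smooth and have bounded derivatives of every order. Set
\[
\varphi(G,D)=\sum_mf_m(G-D)\tilde f_m(G+D)\in[0,1],\qquad \psi(D)=\E\,\varphi(G_0,D).
\]
Then $F(s)=\E\,\psi(\sqrt s\,gh')$.

The length of the message enters only through the next lemma. It is a Gaussian form of the
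familiar use of hypercontractivity in one-way communication \cite{GKKRW}.

\begin{lemma}\label{lem:deriv}
For all $j\ge1$ and all $V,\tilde V\in\R^{q\times q}$,
\[
\sum_m\|\partial^jf_m(V)\|_F\,\|\partial^j\tilde f_m(\tilde V)\|_F
\le\Big(\frac{2\sqrt{j(M+j)}}{\eta}\Big)^j .
\]
\end{lemma}

\begin{proof}
Let $G$ be standard Gaussian and let $H_j(G)$ be the Hermite tensor of
Lemma~\ref{lem:aux}(b). For a bounded measurable function $\chi$, differentiation of the
Gaussian density gives
\[
\partial^j\,\E\chi(V+\sqrt\eta\,G)=\eta^{-j/2}\,\E[\chi(V+\sqrt\eta\,G)H_j(G)].
\]
Pairing this with an arbitrary unit tensor and using Lemma~\ref{lem:aux}(b) with $t=2$, we get
\[
\|\partial^j\tilde f_m(\tilde V)\|_F\le\eta^{-j/2}\sqrt{j!}\le(j/\eta)^{j/2}
\]
for every $m$. Next choose unit tensors $\mathcal V_m$ with
$\langle\mathcal V_m,\partial^jf_m(V)\rangle=\|\partial^jf_m(V)\|_F$. For every $t\ge2$,
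\begin{align*}
\eta^{j/2}\sum_m\|\partial^jf_m(V)\|_F
&=\E\big\langle\mathcal V_{\mathsf e(V+\sqrt\eta G)},H_j(G)\big\rangle\\
&\le\Big(\sum_m\E|\langle\mathcal V_m,H_j(G)\rangle|^t\Big)^{1/t}
\le2^{M/t}(t-1)^{j/2}j^{j/2}.
\end{align*}
With $t=2+M/j$, the right side is at most $2^j(M+j)^{j/2}$. Multiplying the two bounds proves
the lemma.
\end{proof}

The derivative of $F$ will be expanded in the operators $\tr(\nabla'\nabla)^r$. In such an
operator, $2r$ derivatives are arranged in a cycle and neighbors share a summed index. Summing
over an index shared by two derivatives of the \emph{same} function can cost a power of $q$. The
next lemma avoids this loss by making the derivatives fall alternately on $f_m$ and on
$\tilde f_m$. Define
\[
K=128q+\frac{8\sqrt{L(M+L)}}{\eta}.
\]

\begin{lemma}\label{lem:cycle}
Let $1\le r\le L$, and let $W\in\R^{q\times q}$ be either the identity or a matrix of rank one.
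Then for every $D$,
\[
\big|\tr\big(W(\nabla'\nabla)^r\big)\psi(D)\big|\le\tfrac12\|W\|(4K)^r .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an alternating expansion.} Consider the multilinear form
\[
\mathcal L(V_1,\dots,V_{2r})=\tr(WV_1'V_2V_3'V_4\cdots V_{2r-1}'V_{2r}).
\]
On a product $f_m\tilde f_m$, let $\ba$ be the matrix $\nabla$ acting on the first factor, and
let $\bb$ be the matrix $\nabla$ acting on the second. In $\varphi(G,D)$, differentiation in $D$
acts as $\bb-\ba$, and differentiation in $G$ acts as $\ba+\bb$. Put
\[
\bv_{00}=\ba+\bb,\qquad\bv_{01}=-2\ba,\qquad\bv_{10}=2\bb,\qquad\bv_{11}=-(\ba+\bb).
\]
We claim that
\begin{equation}\label{eq:alt}
\mathcal L(\bb-\ba,\dots,\bb-\ba)=\frac12\sum_{\omega\in\{0,1\}^{2r}}
\mathcal L(\bv_{\omega_1\omega_2},\bv_{\omega_2\omega_3},\dots,\bv_{\omega_{2r}\omega_1}).
\end{equation}
Expand both sides into terms in which each slot holds $\ba$ or $\bb$. The coefficients agree if,
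for commuting scalar variables $a_i$ and $b_i$,
\[
\prod_{i=1}^{2r}(b_i-a_i)=\frac12\tr\prod_{i=1}^{2r}
\begin{bmatrix}a_i+b_i&-2a_i\\2b_i&-a_i-b_i\end{bmatrix}.
\]
The $i$th matrix has trace zero, and it has the eigenvector $[1\ \ 1]'$ with eigenvalue
$b_i-a_i$. The matrices are therefore simultaneously triangular, with diagonal entries $b_i-a_i$
and $a_i-b_i$. Their number is even, so the identity holds, and \eqref{eq:alt} follows.

Apply \eqref{eq:alt} to $\sum_mf_m\tilde f_m$ at the point $(G_0-D,G_0+D)$ and take
expectations. There are $4^r$ sequences $\omega$, so it suffices to bound the term of each
$\omega$ by $\|W\|K^r$. Around the cycle $\omega_1,\dots,\omega_{2r},\omega_1$, the transitions
$01$ and $10$ alternate. Hence, for some $0\le j\le r$, there are $j$ slots holding $-2\ba$ and
$j$ slots holding $2\bb$, in cyclically alternating order. The other $2r-2j$ slots hold
$\pm(\ba+\bb)$.

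\emph{Step 2: removing the slots $\ba+\bb$.} Let $Z=G_0+\mathrm i\tilde G_0$, where
$\tilde G_0$ is an independent copy of $G_0$. If $\chi$ and all its derivatives are bounded,
then
\[
\E\chi(G_0+V)=\E\big[e^{\langle V,G_0\rangle-\|V\|_F^2/2}\chi(G_0)\big]
=\E\big[e^{\tr(V'Z)}\chi(G_0)\big].
\]
Differentiating at $V=0$ gives
\[
\E\big[\partial_{i_1l_1}\cdots\partial_{i_tl_t}\chi(G_0)\big]
=\E\big[Z_{i_1l_1}\cdots Z_{i_tl_t}\chi(G_0)\big].
\]
Under the expectation we may therefore replace $\ba+\bb$ by $Z$ in all $2r-2j$ slots.

By Lemma~\ref{lem:aux}(a), $\E(\|G_0\|-2\sqrt q)_+^{2l}\le2^ll!\le(2l)^l$ for integers $l\ge1$.
Minkowski's inequality then gives $(\E\|Z\|^{2l})^{1/(2l)}\le2(2\sqrt q+\sqrt{2l})$, so
\begin{equation}\label{eq:Zmom}
\E\|Z\|^{2l}\le(64q)^l\qquad\text{for integers }0\le l\le2q .
\end{equation}

\emph{Step 3: the terms with $j\ge1$.} After a cyclic rotation of the trace, the operator has
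the form
\[
\pm4^j\tr(\ba^\circ P_1\,\bb^\circ P_2\cdots\ba^\circ P_{2j-1}\,\bb^\circ P_{2j}).
\]
Here each $\circ$ stands for a possible transposition. Each $P_t$ is a possibly empty product
of the matrices $Z$, $Z'$ and $W$, on which the derivatives do not act, and
$\prod_t\|P_t\|\le\|W\|\|Z\|^{2r-2j}$. Applied to $f_m\tilde f_m$, the trace equals
\begin{equation}\label{eq:contract}
\sum_{i_1,\dots,i_{2j}}\ \sum_{l_1,\dots,l_{2j}}
\mathcal A_{i_1\dots i_{2j}}\,\mathcal B_{l_1\dots l_{2j}}
\prod_{t=1}^j(P_{2t-1})_{i_{2t}l_{2t-1}}(P_{2t})_{l_{2t}i_{2t+1}},
\end{equation}
where $i_{2j+1}=i_1$. The tensors $\mathcal A$ and $\mathcal B$ are $\partial^jf_m(G_0-D)$ and
$\partial^j\tilde f_m(G_0+D)$ with their indices permuted. Every factor $P_t$ joins one index of
$\mathcal A$ to one index of $\mathcal B$, and every index occurs in exactly one such factor.
Thus \eqref{eq:contract} is a bilinear form in $\mathcal A$ and $\mathcal B$ whose matrix is, up
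to permutations, a Kronecker product of the $P_t$ or their transposes. Its modulus is at most
$\|\mathcal A\|_F\|\mathcal B\|_F\prod_t\|P_t\|$. We sum over $m$ by Lemma~\ref{lem:deriv},
which holds at every point, and then take the expectation by \eqref{eq:Zmom}. The term of
$\omega$ is at most
\[
\|W\|(64q)^{r-j}\Big(\frac{8\sqrt{L(M+L)}}{\eta}\Big)^j\le\|W\|K^r .
\]

\emph{Step 4: the terms with $j=0$.} These equal $\E[\tr(W(Z'Z)^r)\varphi(G_0,D)]$, and
$0\le\varphi\le1$. If $W$ has rank one, the trace has modulus at most $\|W\|\|Z\|^{2r}$, and
\eqref{eq:Zmom} gives the required bound. Now let $W=I_q$. The polynomial $\tr(Z'Z)^r$ is
homogeneous of degree $2r$ in $Z$, and $e^{\mathrm it}Z$ has the law of $Z$ for every real $t$.
Hence this polynomial has mean zero. Its gradients in $G_0$ and $\tilde G_0$ are
$2rZ(Z'Z)^{r-1}$ and $2r\,\mathrm iZ(Z'Z)^{r-1}$. Lemma~\ref{lem:aux}(c) and \eqref{eq:Zmom}
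give
\[
\E|\tr(Z'Z)^r|^2\le8r^2q\,\E\|Z\|^{4r-2}\le r^2(64q)^{2r}\le(128q)^{2r}\le K^{2r}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We can now bound what any encoder and decoder can achieve.

\begin{lemma}\label{lem:message}
For every $s\ge0$,
\[
|F(s)-F(0)|\le8Ks=1024\,qs+\frac{64\,s\sqrt{L(M+L)}}{\eta}.
\]
The same bound holds if $\mathsf e$ and $\mathsf d$ depend on a common random variable that is
independent of $G_0,G_1,G_2,g,h$.
\end{lemma}

\begin{proof}
The second statement follows from the first by conditioning. Since $0\le F\le1$, we may assume
$s\le1/(8K)$. In this proof all derivatives of $\psi$ are evaluated at $\sqrt s\,gh'$. Define
\[
t_r=\E\big[\tr(\nabla'\nabla)^r\psi\big],\qquad
R_r=\E\sum_{j,l}h_jh_l\,[(\nabla'\nabla)^r]_{jl}\psi .
\]
For $s>0$, Gaussian integration by parts in $g$ gives
\[
\frac{dF}{ds}=\frac1{2\sqrt s}\,\E\sum_{i,j}g_ih_j\,\partial_{ij}\psi
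=\frac12\,\E\sum_{i,j,l}h_jh_l\,\partial_{ij}\partial_{il}\psi=\frac12R_1 .
\]
Let $\chi$ be a linear combination of derivatives of $\psi$. Integrating by parts first in $h_l$
and then in $g$, we obtain
\begin{align*}
\E[h_jh_l\chi]&=\mathbf 1\{j=l\}\,\E\chi+\sqrt s\sum_i\E[h_jg_i\,\partial_{il}\chi]\\
&=\mathbf 1\{j=l\}\,\E\chi+s\sum_t\E[h_jh_t(\nabla'\nabla)_{lt}\chi].
\end{align*}
Take $\chi=[(\nabla'\nabla)^r]_{jl}\psi$ and sum over $j$ and $l$. This gives
$R_r=t_r+sR_{r+1}$, and therefore the exact finite expansion
\[
R_1=\sum_{r=1}^{L-1}s^{r-1}t_r+s^{L-1}R_L .
\]
Lemma~\ref{lem:cycle} holds for every $D$, so it can be applied for each value of $(g,h)$. With
$W=I_q$ it gives $|t_r|\le\frac12(4K)^r$. With $W=hh'$ it gives
$|R_L|\le\frac12(4K)^L\E\|h\|^2=\frac q2(4K)^L$. Since $4Ks\le1/2$ and $2^{L-1}\ge q$,
\[
|R_1|\le2K\Big(\sum_{r\ge1}2^{-(r-1)}+q\,2^{-(L-1)}\Big)\le6K .
\]
Thus $|dF/ds|\le3K$ on $(0,1/(8K)]$. As $F$ is continuous at $0$, the lemma follows.
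\end{proof}

The following lemma builds an encoder and a decoder from a detector. It shows that $N$ steps of
the trajectory reveal no more than one noisy observation of the post-change matrix.

\begin{lemma}\label{lem:reduction}
Suppose that an $M$-bit detector is weakly $(N,\Delta,1/(4N))$-reliable on $\mathcal C_0$. Let
$\bar N\ge\max(N,q)$ and $0<\nu^2\le1/(9\bar N)$. Then there are an encoder and a decoder,
depending on a common random variable, with the following property. For fixed $Q_0,Q_1$ of norm
at most $b_0$ and an independent standard Gaussian matrix $G$, the probability that
$\mathsf d(\mathsf e(Q_0),Q_1+\nu G)=1$ is
\begin{itemize}
\item[(a)] at most $1/4$ if $Q_1=Q_0$;
\item[(b)] at least $3/4-e^{-q/2}$ if $Q_1-Q_0$ has rank one and norm at least $\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k^*=4N$, and consider the system with $B_k=0$, with $A_k=A(Q_0)$ for $k<k^*$, and with
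$A_k=A(Q_1)$ for $k\ge k^*$. Write $x_k^{(1)}$ for the first $q$ coordinates of $x_k$ and
$x_k^{(2)}$ for the next $q$, and split $w_k$ in the same way. All coordinates of $x_{k+1}$
outside $x^{(1)}_{k+1}$ equal those of $w_k$, whatever $Q_0$ and $Q_1$ are.

The common random variable consists of the seed, the inputs, all coordinates of the noise except
$w_k^{(1)}$ for $k\ge k^*$, and a standard Gaussian matrix $G_3\in\R^{q\times N}$. The encoder
uses $Q_0$ to simulate the steps $0,\dots,k^*-1$ and outputs the memory $m_{k^*}$.

The decoder knows $U=[x^{(2)}_{k^*}\ \cdots\ x^{(2)}_{k^*+N-1}]$, whose entries are independent
$\mathcal N(0,\sigma_w^2)$ variables. If $\|U\|>3\sigma_w\sqrt{\bar N}$ it outputs $0$. By
Lemma~\ref{lem:aux}(a), this has probability at most $e^{-q/2}$. Otherwise
$\nu^2U'U\preceq\sigma_w^2I_N$, and the decoder sets
\[
[x^{(1)}_{k^*+1}\ \cdots\ x^{(1)}_{k^*+N}]=(Q_1+\nu G)U+G_3(\sigma_w^2I_N-\nu^2U'U)^{1/2}.
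\]
Conditionally on everything except $G$ and $G_3$, this is $Q_1U$ plus a matrix of independent
$\mathcal N(0,\sigma_w^2)$ entries, which is the law prescribed by \eqref{eq:system}. The decoder
runs the detector from $m_{k^*}$ through the steps $k^*,\dots,k^*+N-1$ and outputs $1$ if there
is an alarm. Part (a) follows from (R1) and a union bound over $N$ steps. Part (b) follows from
(R2).
\end{proof}

The last two lemmas support the upper bounds and are proved in the appendix. Write
$\bar\Sigma_i=T^{-1}\sum_{k\in I_i}\E y_ky_k'$.

\begin{lemma}\label{lem:sketch}
An $(\ell,d)$-sketch $\Phi$ satisfies $\|\Phi\|\le1$. For every fixed matrix $H$ with $d$ rows,
$\|\Phi H\|\ge\|H\|/(8\sqrt{\lceil d/\ell\rceil})$ with probability at least $15/16$.
\end{lemma}

\begin{lemma}\label{lem:blocks}
There is a constant $C_1$ such that the following statements hold for every sequence in
$\mathcal C$, every $\delta\in(0,1)$ and every $T\ge C_1(\ell+\log(1/\delta))$.
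\begin{itemize}
\item[(a)] For each $i$, $\|\hat S_i-\Phi\bar\Sigma_i\Psi'\|\le\epsilon(\delta)$ with probability
at least $1-\delta/2$.
\item[(b)] If $\Theta_k$ is constant on $I_i\cup I_{i+1}\cup\dots\cup I_j$, then
$\|\bar\Sigma_j-\bar\Sigma_i\|\le\epsilon(\delta)$.
\item[(c)] Let $i<j$, and suppose that $\Theta_k=\Theta$ on $I_i$ and $\Theta_k=\tilde\Theta$ on
$I_j$, where $\|\tilde\Theta-\Theta\|\ge\Delta$. Then with probability at least $7/8$,
\[
\|\Phi(\bar\Sigma_j-\bar\Sigma_i)\Psi'\|\ge\mu,\qquad\text{where}\quad
\mu=\frac{\sigma_{min}^2\,\ell\,\Delta}{256(1+b_\Theta)\,n}.
\]
\end{itemize}
\end{lemma}

\subsection{Main results: Lower and upper bounds on the delay}\label{sec:main}

Our first theorem is the lower bound. It applies to every family that contains $\mathcal C_0$,
and so in particular to the systems considered in \cite{XCS}.

\begin{theorem}[Lower Bound on the Delay]\label{thm:lower}
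Let $n\ge200$ and $0<\Delta\le b_0/1000$. If an $M$-bit detector is weakly
$(N,\Delta,1/(4N))$-reliable on $\mathcal C_0$, then
\begin{equation}\label{eq:lower}
N>\frac{10^{-6}}{\Delta^2}\max\Big\{q,\ \frac{q^2}{\sqrt{L(M+L)}}\Big\},
\end{equation}
where $q=\lfloor n/2\rfloor$ and $L=\lceil\log_2q\rceil+1$.
\end{theorem}

\begin{proof}
Put $c_0=10^{-6}$, let $\bar N$ be the right side of \eqref{eq:lower}, and suppose that
$N\le\bar N$. Since $\Delta^2\le c_0b_0^2$, we have $\bar N\ge q/b_0^2\ge q\ge100$. So
Lemma~\ref{lem:reduction} applies.

\emph{Case 1: $\bar N=c_0q/\Delta^2$.} Here the standard second moment argument suffices (see,
for example, \cite{LW}). Take $\nu^2=1/(9\bar N)$ and $Q_0=0$. We compare $Q_1=0$ with
$Q_1=(\Delta/q)\xi\tilde\xi'$, where $\xi$ and $\tilde\xi$ are independent and uniform on
$\{-1,1\}^q$. The encoder has the same input in both situations. Let $S$ and $\tilde S$ be
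independent sums of $q$ uniform signs, and let $t=\Delta^2/(q^2\nu^2)=9c_0/q$. The chi-square
divergence between the two laws of $Q_1+\nu G$ is
\[
\E e^{tS\tilde S}-1\le\E e^{t^2qS^2/2}-1\le(1-t^2q^2)^{-1/2}-1<10^{-4}.
\]
Both of the first two inequalities use $\E e^{aS}\le e^{a^2q/2}$, the second after writing
$e^{a^2/2}$ as the moment generating function of $\mathcal N(0,1)$. The probabilities of the
output $1$ therefore differ by less than $0.01$, which contradicts Lemma~\ref{lem:reduction}.

\emph{Case 2: $\bar N=c_0q^2/(\Delta^2\sqrt{L(M+L)})$.} Set
\[
\theta=\frac{b_0}{5\sqrt q},\qquad\eta=\frac{q}{3\bar Nb_0^2}\le1,\qquad
s_*=\frac{25\Delta^2}{b_0^2q}\le\frac{25c_0}{q}.
\]
For $s\in\{0,s_*\}$, take $X$ and $Y$ from \eqref{eq:pair}, write $D=\sqrt s\,gh'$ and
$\bar G=G_0+\sqrt\eta\,G_1$, and define
\[
Q_0=\theta X=\theta(\bar G-D),\qquad Q_1=\theta\big(\bar G+(1+\eta)D\big).
\]
Then
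\[
\theta(1+\eta)Y=Q_1+\theta G_\perp,\qquad\text{where}\quad
G_\perp=\eta G_0-\sqrt\eta\,G_1+(1+\eta)\sqrt\eta\,G_2 .
\]
Corresponding entries of $G_\perp$ and $\bar G$ have covariance $\eta-\eta=0$. Hence $G_\perp$ is
independent of $(\bar G,g,h)$, and so of $(Q_0,Q_1)$. The entries of $\theta G_\perp$ are
independent centered Gaussian variables with variance
\[
\nu^2=\theta^2\eta(1+\eta)(2+\eta)\le6\theta^2\eta=\frac{2}{25\bar N}\le\frac1{9\bar N}.
\]
Take the maps of Lemma~\ref{lem:reduction} for this $\nu$. Give $\theta X$ to the encoder and
$\theta(1+\eta)Y$ to the decoder, and let $F(s)$ be the probability of the output $1$. The
scalings do not depend on $s$, so they can be absorbed into the two maps. Since
$s_*/\eta=75\Delta^2\bar N/q^2$, Lemma~\ref{lem:message} gives
\begin{equation}\label{eq:close}
|F(s_*)-F(0)|\le1024\cdot25c_0+64\cdot75c_0<0.04 .
\end{equation}

On the other hand, Lemma~\ref{lem:aux}(a) gives $\|\bar G\|\le3\sqrt{2q}$ except with probability
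$e^{-50}$. For $s=0$ this implies $\|Q_0\|\le b_0$, and $Q_1=Q_0$. By
Lemma~\ref{lem:reduction}(a), $F(0)\le1/4+e^{-50}<0.3$.

By Chebyshev's inequality, $\|g\|^2$ and $\|h\|^2$ both lie in $[q/2,2q]$ except with
probability $16/q\le0.16$. For $s=s_*$, this event gives
\[
\sqrt{s_*}\,q/2\le\|D\|\le2\sqrt{s_*}\,q\le0.01\sqrt q .
\]
If also $\|\bar G\|\le3\sqrt{2q}$, then $Q_0$ and $Q_1$ have norm at most $5\theta\sqrt q=b_0$.
Their difference $\theta(2+\eta)D$ has rank one and norm at least $\theta\sqrt{s_*}\,q=\Delta$.
By Lemma~\ref{lem:reduction}(b), $F(s_*)\ge(0.84-e^{-50})(0.75-e^{-50})>0.6$. This contradicts
\eqref{eq:close}.
\end{proof}

\begin{remark}
The proof restricts the memory at the single instant $k^*$. The bound therefore remains true if
the detector is told $k^*$, is shown the pre-change matrix exactly before that instant, and has
unlimited memory at all other times.

The perturbation is placed on both sides of $G_0$ in \eqref{eq:pair} for the following reason.
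If it were added independently of $Q_0$, the mean of $\|x_k\|^2$ would rise by about
$\sigma_w^2\Delta^2$, and one counter would notice this after roughly $n/\Delta^4$ steps. For
constant $\Delta$, such an instance would show no need for memory. The identity \eqref{eq:alt}
lets us analyze the symmetric instance, in which both system matrices have bounded norm.
\end{remark}

We next show that Algorithm~\ref{alg} nearly attains the lower bound.

\begin{theorem}[Guarantees for Algorithm~\ref{alg}]\label{thm:upper}
There is a constant $C_2$ with the following property. Let $1\le\ell\le n$, $0<\Delta\le1$,
$0<\delta\le1/8$ and
\begin{equation}\label{eq:T}
T\ge C_2\,\frac{n^2\,(\ell+\log(1/\delta))}{\ell^2\Delta^2}.
\end{equation}
Then Algorithm~\ref{alg} is $(2T,\Delta,\delta)$-reliable on $\mathcal C$. It uses at most
$C\ell^2\log T$ bits, including its seed and counters.
\end{theorem}

\begin{proof}
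Write $\epsilon=\epsilon(\delta)$. If $C_2$ is large enough, \eqref{eq:T} implies both the
hypothesis of Lemma~\ref{lem:blocks} and $\mu>5\epsilon$.

An alarm can occur only at the end of a block $I_i$. Under the hypothesis of (R1), $\Theta_k$ is
constant on $I_{i-2}\cup I_{i-1}\cup I_i$. By parts (a) and (b) of Lemma~\ref{lem:blocks},
$\|\hat S_i-\hat S_{i-2}\|\le3\epsilon$ with probability at least $1-\delta$. This proves (R1).

For (R2), let $k^*\in I_{i-1}$. Since $k^*$ is sufficiently separated, we have $i\ge2$, the
system equals $\Theta_{k^*-1}$ on $I_{i-2}$, and it equals $\Theta_{k^*}$ on $I_i$. By parts (a)
and (c), $\|\hat S_i-\hat S_{i-2}\|\ge\mu-2\epsilon>3\epsilon$ with probability at least
$7/8-\delta\ge3/4$. The block $I_i$ ends no later than $k^*+2T-1$.

The algorithm stores three $32\ell\times32\ell$ matrices with entries in
$T^{-5}\mathbb Z\cap[-T^2,T^2]$, two rounded vectors of length $32\ell$, and a counter with $3T$
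values. Its seed has $O(\log(2n+p))$ bits, and $T\ge C_2n$.
\end{proof}

\begin{corollary}[Trade-off Between Memory and Delay]\label{cor:main}
Let $n\ge200$, $0<\Delta\le b_0/1000$ and $\Lambda=\log(n/\Delta)$. There is a constant $C_3$
such that for every $M\ge C_3\Lambda$,
\[
\frac{c}{\sqrt{\log n}}\cdot\frac1{\Delta^2}\Big(n+\frac{n^2}{\sqrt M}\Big)
\le N^*(M,\Delta)\le
C\Lambda^{3/2}\cdot\frac1{\Delta^2}\Big(n+\frac{n^2}{\sqrt M}\Big).
\]
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:lower}, because $L\le CM$. For the second, take
$T=\lceil C_4\Lambda n^2/(\ell\Delta^2)\rceil$ and $\delta=1/(8T)$. Since
$\log(8T)\le C\Lambda+\log C_4$, condition \eqref{eq:T} holds when $C_4$ is large. The memory
used is at most $C_3\ell^2\Lambda$ for a suitable $C_3$. Now choose
$\ell=\min\{n,\lfloor\sqrt{M/(C_3\Lambda)}\rfloor\}$.
\end{proof}

Our last theorem identifies the source of the quadratic cost. Suppose that $\Theta_0$ is known,
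in the sense that the update rule of the detector may depend on it. The detector can then apply
the block power method, as in streaming principal component analysis \cite{MCJ}, and store a few
vectors in place of a matrix.

\begin{theorem}[Known Pre-change Dynamics]\label{thm:known}
Fix $\Theta_0$, and let $n\ge2$, $1\le\ell\le n$, $0<\Delta\le1$ and $\Lambda=\log(n/\Delta)$.
There is a detector with at most $C\Lambda^2\ell$ bits that is weakly
$(N,\Delta,1/(4N))$-reliable on the sequences in $\mathcal C$ that start at $\Theta_0$, where
\[
N\le C\Lambda^4\,\frac{n^2}{\ell\,\Delta^2}.
\]
\end{theorem}

\begin{proof}
Put
\[
J=\lceil\log(100\ell)\rceil,\quad T=\Big\lceil\frac{C_5\Lambda^3n^2}{\ell\Delta^2}\Big\rceil,
\quad N=4JT,\quad\delta=\frac1{4N},\quad\epsilon=\epsilon(\delta/J).
\]
We have $J\le C\Lambda$ and $\log(J/\delta)\le C\Lambda+\log C_5$. So for large $C_5$,
Lemma~\ref{lem:blocks} applies at level $\delta/J$, and $3\epsilon\le\mu/(6J)$.

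Let $S^\circ$ be the matrix $\Phi\bar\Sigma_0\Psi'$, computed for a system equal to $\Theta_0$ on
$I_0$ and rounded entrywise to $T^{-5}\mathbb Z$. The rounding error has norm at most $\epsilon$.
This matrix is a function of $\Theta_0$ and the seed, so it need not be stored. Group the blocks
into epochs of $2J$ blocks. In a given epoch, let $H_1,\dots,H_{2J}$ be the successive values of
$\hat S_i-S^\circ$, and put
\[
\Pi=H_{2J}'H_{2J-1}\cdots H_2'H_1 .
\]
Let $\Omega$ be an independent $(1,32\ell)$-sketch. At the end of the epoch, the detector raises
an alarm if $\|\Pi\Omega'\|>(3\epsilon)^{2J}$.

The matrix $\Pi\Omega'$ has $32$ columns and is computed one factor at a time from
\[
(\hat S_i-S^\circ)V=\frac1T\sum_{k\in I_i}v_k(\tilde v_k'V)-S^\circ V
\]
and the analogous formula for the transpose. After multiplication by a known factor, each stored
entry is an integer of modulus at most $T^{CJ}$. The memory is thus at most
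$C\ell J\log T\le C\Lambda^2\ell$ bits.

With probability at least $1-\delta$, the bound in Lemma~\ref{lem:blocks}(a) holds for all $2J$
blocks of a given epoch. Suppose that it does. If the epoch ends before the first change point,
part (b) gives $\|H_t\|\le3\epsilon$ for every $t$, and there is no alarm. This proves (R1).

Now let the first change point $k^*$ be as in (R2), and consider the first epoch that starts at
or after $k^*$. It ends by step $k^*+N-1$, and the system equals $\Theta_{k^*}$ throughout it.
Let $I_i$ be its first block and put $H=\Phi(\bar\Sigma_i-\bar\Sigma_0)\Psi'$. Parts (a) and (b)
give $\|H_t-H\|\le3\epsilon$ for all $t$. Part (c) gives $\|H\|\ge\mu$ except with probability
$1/8$. On these events,
\[
\|\Pi-(H'H)^J\|\le\Big(\big(1+\tfrac1{6J}\big)^{2J}-1\Big)\|H\|^{2J}\le\tfrac12\|H\|^{2J},
\]
so $\|\Pi\|\ge\mu^{2J}/2$. The sketch $\Omega$ is independent of $\Pi$. By
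Lemma~\ref{lem:sketch}, except with probability $1/16$,
\[
\|\Pi\Omega'\|\ge\frac{\mu^{2J}}{16\sqrt{32\ell}}>\frac{\mu^{2J}}{36^J}\ge(3\epsilon)^{2J}.
\]
The total probability of failure is at most $\delta+1/8+1/16\le1/4$.
\end{proof}

\begin{remark}
\textbf{Interpretation of Theorem~\ref{thm:lower}.} Suppose that we accept a delay of
$R\,n/\Delta^2$, so that $R$ measures the loss relative to unlimited memory. Rearranging
\eqref{eq:lower} gives
\[
M+L\ge\frac{c\,n^2}{R^2\log n}.
\]
The detector of \cite{XCS} has polylogarithmic $R$, and its windows hold about $2N(n+p)$ numbers.
For fixed $\Delta$, this is $n^2$ up to logarithmic factors. Its dependence on $n$ is therefore
nearly optimal in both delay and storage.

\textbf{The effect of $M$.} Below $n^2$ bits, the delay grows like $1/\sqrt M$. The lower bound
uses changes of rank one, while Algorithm~\ref{alg} handles changes of any rank. A promise that
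the change has rank one thus saves at most logarithmic factors, at every memory size.

\textbf{The effect of knowing $\Theta_0$.} For the delay $R\,n/\Delta^2$ with $1\le R\le n$,
about $n/R$ bits suffice when $\Theta_0$ is known, and about $(n/R)^2$ bits are necessary when it
is not. Both statements concern weak reliability and suppress logarithmic factors. We do not
claim that Theorem~\ref{thm:known} is optimal.
\end{remark}

\section{Numerical illustration}

Table~\ref{tab} evaluates Corollary~\ref{cor:main} and Theorem~\ref{thm:known} at several memory
sizes. The entries are computed from the theorems, and no simulation is involved. The constants
in the proofs have not been optimized, so the table describes growth in $n$ only.

\begin{table}[ht]
\centering
\begin{tabular}{||l c c||}
\hline
Memory $M$ & Optimal delay, $\Theta_0$ unknown & Achievable delay, $\Theta_0$ known\\
\hline\hline
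polylogarithmic & $n^2$ & $n^2$\\
$n^{1/2}$ & $n^{7/4}$ & $n^{3/2}$\\
$n$ & $n^{3/2}$ & $n$\\
$n^{3/2}$ & $n^{5/4}$ & $n$\\
$n^2$ or more & $n$ & $n$\\
\hline
\end{tabular}
\caption{Delay in units of $\Delta^{-2}$, with logarithmic factors suppressed.}\label{tab}
\end{table}

\section{Conclusion}

We determined, up to logarithmic factors, the least delay with which a detector with $M$ bits
can find a change in an unknown stable linear system. The answer is
$\Delta^{-2}(n+n^2/\sqrt M)$. To be as fast as the detector of \cite{XCS}, any method must
remember nearly as many bits as the system matrix has entries, even if the change has rank one.
The logarithmic gap in Corollary~\ref{cor:main} remains open. Our upper bounds also require
uniform exponential stability and $p\le n$, which is more than \cite{XCS} assumes. The lower
bound continues to hold without these conditions, and it would be interesting to know whether
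poorly conditioned dynamics or a large number of inputs make the trade-off worse.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Auxiliary results}

We use the following published facts.

\begin{lemma}\label{lem:aux}
Let $G$ be a standard Gaussian matrix and $\xi$ a standard Gaussian vector.
\begin{itemize}
\item[(a)] \textup{(Spectral norm \cite{DSz}.)} If $G$ is $q_1\times q_2$, then
$P(\|G\|>\sqrt{q_1}+\sqrt{q_2}+t)\le e^{-t^2/2}$ for $t\ge0$.
\item[(b)] \textup{(Hermite moments and hypercontractivity \cite{Janson}.)} Define symmetric
tensors $H_j(G)$ by
$e^{\langle V,G\rangle-\|V\|_F^2/2}=\sum_{j\ge0}\langle V^{\otimes j},H_j(G)\rangle/j!$. For
every real tensor $\mathcal V$ and every $t\ge2$,
\[
\big(\E|\langle\mathcal V,H_j(G)\rangle|^t\big)^{1/t}\le(t-1)^{j/2}\sqrt{j!}\,\|\mathcal V\|_F .
\]
\item[(c)] \textup{(Poincar\'e inequality \cite{BLM}.)} For a real or complex polynomial $\chi$,
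\[
\E|\chi(\xi)-\E\chi(\xi)|^2\le\E\sum_i|\partial_i\chi(\xi)|^2 .
\]
\item[(d)] \textup{(Hanson--Wright inequality \cite{RV}.)} There is an absolute constant $c$
such that for every real square matrix $H$ and every $t>0$,
\[
P(|\xi'H\xi-\tr H|>t)\le2\exp\big(-c\min\{t^2/\|H\|_F^2,\ t/\|H\|\}\big).
\]
\end{itemize}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:sketch}}

\begin{proof}
In each of the $32$ copies, the rows have disjoint supports and squared norm at most $1/32$.
Hence $\|\Phi\|\le1$. Let $x$ be the image under $H$ of a leading right singular vector, so that
$\|x\|=\|H\|$. For one copy with signs $\xi_i$, let $S$ be the sum over the groups $\mathcal G$
of $(\sum_{i\in\mathcal G}\xi_ix_i)^2$. Then $\E S=\|x\|^2$. By four-wise independence, the
summand of $\mathcal G$ has $L^2$ norm at most $\sqrt3\sum_{i\in\mathcal G}x_i^2$, so
$\E S^2\le3\|x\|^4$. The Paley--Zygmund inequality gives $P(S\ge\|x\|^2/2)\ge1/12$. This event
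fails for all copies with probability at most $(11/12)^{32}<1/16$. If it holds for one copy, then
$\|\Phi H\|^2\ge\|\Phi x\|^2\ge\|H\|^2/(64\lceil d/\ell\rceil)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}

\begin{proof}
Write $\kappa=\ell+\log(1/\delta)$ and $\epsilon=\epsilon(\delta)$. The constants $c$ and $C$ in
this proof do not depend on $C_1$.

(a) Condition on $\Phi$ and $\Psi$. The linear map from $(u_k,w_k)_{k\ge0}$ to $(y_k)_{k\ge0}$
is block lower triangular. By Assumption~\ref{as:stable}, the blocks on its $j$th subdiagonal
have norm at most $C\rho^j$, so the map has norm at most $C$. For unit vectors $a$ and
$\tilde a$, the sum $\sum_{k\in I_i}(a'\Phi y_k)(\tilde a'\Psi y_k)$ is therefore a quadratic
form in a standard Gaussian vector, whose matrix has norm at most $C$ and rank at most $T$. By
Lemma~\ref{lem:aux}(d), it deviates from its mean by more than $T\epsilon/4$ with probability at
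most
\[
2e^{-cT\min(\epsilon,\epsilon^2)}\le2e^{-cC_1\kappa}.
\]
The unit sphere of $\R^{32\ell}$ has a $1/4$-net with at most $9^{32\ell}$ points, and the norm
of a matrix is at most twice the maximum of its bilinear form over pairs of net points. Hence
\[
\Big\|\frac1T\sum_{k\in I_i}\Phi y_ky_k'\Psi'-\Phi\bar\Sigma_i\Psi'\Big\|\le\frac\epsilon2
\]
except with probability $2\cdot9^{64\ell}e^{-cC_1\kappa}$. This is at most $\delta/4$ for large
$C_1$.

It remains to control the rounding. The entries of $\Phi_1x_k$, $\Psi_1x_k$, $\Phi y_k$ and
$\Psi y_k$, for $k\in I_i$, are $128\ell T$ centered Gaussian variables of variance at most $C$.
They all have modulus at most $T-1$, except with probability $256\ell Te^{-c(T-1)^2}$. This is
also at most $\delta/4$ for large $C_1$. On this event, the entries of $v_k-\Phi y_k$ and
$\tilde v_k-\Psi y_k$ have modulus at most $T^{-2}$. Rounding then changes each entry of the
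block average by at most $2/T$, so the error has norm at most $64\ell/T\le\epsilon/2$.

(b) Let $k_0$ and $k_1$ be the first and last times in the given blocks, and let $A$ be the
common value of $A_k$ there. Put $\Gamma_k=\E x_kx_k'$ and $\Sigma_k=\E y_ky_k'$. For
$k_0\le k<k_1$,
\[
\Gamma_{k+1}-\Gamma_k=A^{k-k_0}(\Gamma_{k_0+1}-\Gamma_{k_0})(A^{k-k_0})',\qquad
\Sigma_{k+1}-\Sigma_k=\begin{bmatrix}I_n\\0\\A\end{bmatrix}(\Gamma_{k+1}-\Gamma_k)
\begin{bmatrix}I_n\\0\\A\end{bmatrix}' .
\]
Since $\|\Gamma_k\|\le C$ and $\|A^{k-k_0}\|\le\tau\rho^{k-k_0}$, summation gives
$\|\Sigma_k-\Sigma_{k_1}\|\le C\rho^{2(k-k_0)}$. Both block averages are thus within $C/T$ of
$\Sigma_{k_1}$, and $2C/T\le\epsilon$ for large $C_1$.

(c) Let $z_k=[x_k'\ \ u_k']'$, and let $P$ be the coordinate projection with $Py_k=z_k$. Since
$w_k$ is centered and independent of $z_k$,
\[
[-\Theta\ \ I_n]\,\Sigma_kP'=\E[(x_{k+1}-\Theta z_k)z_k']=(\Theta_k-\Theta)\,\E z_kz_k' .
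\]
Averaging over the two blocks gives
\[
[-\Theta\ \ I_n](\bar\Sigma_j-\bar\Sigma_i)P'=(\tilde\Theta-\Theta)\,\frac1T\sum_{k\in I_j}\E z_kz_k' .
\]
For $k\ge1$ we have $\E z_kz_k'\succeq\sigma_{min}^2I_{n+p}$, and therefore
$\|\bar\Sigma_j-\bar\Sigma_i\|\ge\sigma_{min}^2\Delta/(1+b_\Theta)$. Apply
Lemma~\ref{lem:sketch} to $\Phi$ and then, conditionally on $\Phi$, to $\Psi$. With probability
at least $7/8$, the two sketches reduce this norm by a factor of at most
$64\lceil(2n+p)/\ell\rceil\le256n/\ell$.
\end{proof}

\end{document}
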